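# One Inconsistent Measurement Can Make Geodesic Pose Graph Consensus Dynamically Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee for the GeoD pose graph protocol requires *pairwise consistency*: the two rotation measurements on each edge must be exact inverses. We prove that no tolerance in this condition is valid for all graphs. For every smooth flow on a compact manifold, we construct a pairwise consistent pose graph of maximum degree three with the following property. After one directed measurement is rotated about a specified axis by any sufficiently small positive angle, the relative rotation estimates have an attracting invariant manifold that reproduces the flow, up to a rescaling of time and an arbitrarily small prescribed error. All residuals on this manifold are as small as we wish. Robust chaos is therefore possible. Pairwise consistent measurements likewise reproduce every gradient flow. We also prove that deciding convergence is PSPACE-hard for minimally consistent measurements with two inconsistent edges, and that predicting the limit is PSPACE-hard for pairwise consistent measurements. These are worst-case results: the graphs and measurements are purpose-built, and the hardness proofs use exponentially small perturbations.

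## I. Introduction

In this paper, we study which motions a consensus-based rotation estimator can produce. We focus on GeoD, introduced by Cristofalo, Montijano, and Schwager [1], in which every node turns toward the orientations predicted by its neighbors. Their analysis asks which conditions on noisy measurements rule out oscillation. They distinguish global, pairwise, and minimal consistency, and they base their rotation convergence theorem on pairwise consistency.

GeoD enforces this condition by averaging the two measurements on every edge. That step requires communication and an exact result. It is natural to hope that a small violation is harmless, or at worst makes all estimates drift together. For planar rotations with residuals below $\pi$ this is true, because the protocol is then linear.

We show that it is false on $SO(3)$, and we establish three results.

1. On suitable graphs, one arbitrarily small inconsistency lets GeoD approximate any smooth flow on a compact manifold (Theorem 1). With a second inconsistent edge, the measurements can be minimally consistent.
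2. Pairwise consistent measurements let GeoD approximate any gradient flow in the same sense (Theorem 2).
3. Deciding convergence is PSPACE-hard under minimal consistency. Predicting the limit is PSPACE-hard under pairwise consistency (Theorem 3).

In every construction the maximum degree is three and the residuals stay arbitrarily small, so the discontinuity of the logarithm plays no role. The mechanism is a cycle of estimates twisted through one full turn, which acts as a rigid bar. Such bars form linkages that evaluate polynomials, and an inconsistent edge acts as a motor.

Section II reviews earlier work and Section III states the problem. Section IV builds the linkages, and Section V proves the theorems. Section VI derives consequences, and Section VII concludes.

## II. Related Work

Consensus on rotations is usually analyzed as a gradient flow [1]–[3]. Wilson and Bindel [4] study the local minima of the geodesic cost. Stable twisted cycles on manifolds that are not simply connected are known [5], as are manifolds of stable equilibria in Kuramoto networks [6]. We use twisted cycles as components from which prescribed manifolds of equilibria can be assembled.

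The closest results on mismatched interactions concern rigid motions. Mismatched distances make undirected formations drift [7]. Sidorenko and Thunberg [8] construct attracting, rigidly rotating states for consensus on spheres with nonsymmetric weights. Rotating phases caused by nonreciprocity are studied in [9], and chaos has been observed numerically in Kuramoto networks [10]. In our examples the graph is undirected, all weights equal one, and the *relative* rotations follow a prescribed flow.

Universality theorems are known for competitive systems [11], parabolic equations [12], and potential wells [13]. Confining motion to an embedded manifold with a steep potential is a standard device, used in [13]. Computing with linkages goes back to Kempe and was made rigorous by Kapovich and Millson [14]; see [15] for spherical linkages. Our arithmetic gates are von Staudt's projective constructions. PSPACE-hardness is known for linkage reachability [16] and for predicting local search [17]. We know of no earlier universality or PSPACE-hardness theorem for rotation consensus.

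## III. Problem Formulation and Solution Overview

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ nodes. Each ordered pair of neighbors has a measurement $\tilde R_{ij}\in SO(3)$. The rotation estimates of GeoD obey

$$
\dot R_i=R_i\sum_{j\in\mathcal N_i}\omega_{ij}^\wedge,\qquad 
\omega_{ij}=\log(R_i^TR_j\tilde R_{ij}^T)^\vee . \tag{1}
$$

Here $\wedge$ and $\vee$ identify vectors with skew-symmetric matrices. Translations do not enter (1), so we omit them. We call $\|\omega_{ij}\|$ a *residual*. At the ground truth, the residuals are the measurement errors.

**Definition 1** (Consistency [1]). An edge is *pairwise consistent* if $\tilde R_{ij}\tilde R_{ji}=I$. The measurements are *minimally consistent* if $\sum_i\sum_{j\in\mathcal N_i}\log\tilde R_{ij}=0$.

If all edges are pairwise consistent and all residuals are below $\pi$, then (1) is the negative gradient flow of

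$$
V=\tfrac12\sum_{\{i,j\}\in\mathcal E}\|\omega_{ij}\|^2 .
$$

System (1) commutes with a common left rotation. It therefore induces a flow on the *shape space* $\mathcal S=SO(3)^n/SO(3)$, whose coordinates are the rotations $R_0^TR_i$ relative to a node $0$.

**Problem 1.** Which motions can (1) produce in $\mathcal S$ while all residuals remain small? Can convergence be recognized efficiently?

We first design pairwise consistent measurements for which $V$ has a flat valley of local minima. A small change to one measurement then causes slow motion along the valley. The shape of the valley determines that motion.

## IV. Linkages on the $SO(3)$ Lie Group

We represent rotations by unit quaternions in $S^3\subset\mathbb R^4$, with basis $1,\mathbf i,\mathbf j,\mathbf k$. With $\operatorname{dist}(p,q)=2\arccos\langle p,q\rangle$, the double cover $S^3\to SO(3)$ is a local isometry. For suitable local lifts, an edge with residual below $\pi$ contributes $\frac12\operatorname{dist}(q_i\tilde q_{ij},q_j)^2$ to $V$.

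Write $[p]=p/|p|$. The body-frame angular velocity of $[p]$ is

$$
2\operatorname{Im}(\bar p\,\dot p)/|p|^2 . \tag{2}
$$

Fix an integer $\ell\ge2$. A *bar* from node $i$ to node $j$ with label $U\in S^3$ consists of two paths of $\ell$ pairwise consistent edges. Their first edges carry the lifted measurements $U$ and $-U$, and all other edges carry $1$. The bar is *relaxed* if its interior nodes are evenly spaced on the shortest geodesics from $q_iU$ and $-q_iU$ to $q_j$.

**Lemma 1.** *Near $\langle q_iU,q_j\rangle=0$, the relaxed position is a nondegenerate local minimum over the interior nodes, with cost*

$$
\frac{\pi^2}{\ell}+\frac4\ell\arcsin^2\langle q_iU,q_j\rangle . \tag{3}
$$

*When the inner product vanishes, all residuals equal $\pi/\ell$, and the interior Hessian is at least $3\ell^{-2}I$.*

Thus a bar enforces $q_iU\perp q_j$. A change of body frame at the first interior node of a path removes any half-turn among its measurements without changing the dynamics. We may therefore assume that the logarithms in Definition 1 exist.

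A *linkage* is an ordered list of *joints* connected by bars. There are three kinds of joint.

- The *anchor* has position $1$.
- Each of $d$ *input joints* is tied to the anchor by bars labeled $\mathbf i$ and $\mathbf j$. Its position is $[1+\xi_a\mathbf k]$, where $\xi_a\in\mathbb R$ is free.
- Each *computed joint* is tied to earlier joints by three bars whose vectors $q_iU$ are linearly independent for all inputs under consideration. Its position is a unit vector orthogonal to all three, chosen smoothly in $\xi$.

Call a polynomial $f(\xi)$ *available* if some joint has position $[1+f\mathbf k]$ and is tied to the anchor by bars labeled $\mathbf i$ and $\mathbf j$.

**Lemma 2.** *A constant, or the sum or product of two available polynomials, can be made available by adding a bounded number of joints. If $f,g,h$ are available, a bounded number of further joints produces $[1+f\mathbf i+g\mathbf j+h\mathbf k]$. Rational constants require only rational measurement matrices.*

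We may also impose a *constraint* $f=0$, by adding a bar labeled $\mathbf k$ from the anchor to $[1+f\mathbf k]$.

To obtain a pose graph, replace each joint by a path whose edges carry the measurement $1$. Connect each bar end to its own node of that path by another such edge. The maximum degree is three, and each path may be as long as we wish. Node $0$ belongs to the anchor.

The *valley* $\mathcal Z$ consists of the following configurations. Choose inputs that satisfy the constraints. Place the nodes of each joint, and the attached bar ends, at that joint's position. Relax the bars and apply a common left rotation.

**Lemma 3.** *Wherever the constraint polynomials have independent differentials, $\mathcal Z$ is a manifold of equilibria with residuals at most $\pi/\ell$. The Hessian of $V$ is positive semidefinite there, with kernel $T\mathcal Z$.*

The three lemmas are proved in Appendix A.

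## V. Analysis

Fix an integer $r\ge1$. We call a compact invariant manifold *attracting* if it is $r$-normally hyperbolic and all its normal directions contract [18]. Such a manifold attracts a neighborhood exponentially. We use the persistence theorem [18, Thm. 4.1]: after a $C^r$-small change of the vector field, there is a $C^r$-close attracting invariant manifold. Written as a graph over the original manifold, it carries a $C^r$-close vector field.

**Definition 2** (Emulation). Let $Y$ be a smooth vector field on a compact manifold $\mathcal M$ without boundary. Let $\rho:\mathcal M\to SO(3)$ be a smooth map whose values are never half-turns. A pose graph *emulates $(Y,\rho)$ within $\varepsilon$* if there are a $C^r$ embedding $\iota:\mathcal M\to\mathcal S$, a constant $c>0$, and a node $b$ such that:

1. $\iota(\mathcal M)$ is invariant and attracting under (1).
2. The induced vector field on $\mathcal M$ is $cY'$, with $\|Y'-Y\|_{C^r}<\varepsilon$.
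3. All residuals on $\iota(\mathcal M)$ are below $\varepsilon$.
4. At $\iota(x)$, the rotation $R_0^TR_b$ is within $\varepsilon$ of $\rho(x)$.

The last condition lets us prescribe motion of large amplitude.

### A. Motion Along the Valley

Perturb the measurements smoothly with a parameter $\delta>0$. On $\mathcal Z$, with the anchor at the identity, let $\delta\tau_i(\xi)+O(\delta^2)$ be the world-frame angular velocity that (1) then assigns to node $i$. Let $J_i(\xi)\dot\xi$ be the world-frame angular velocity of node $i$ when the inputs move and the anchor stays fixed. If constraints are present, $\xi$ denotes local coordinates on their solution set. Put $J=\sum_iJ_i$ and $\tau=\sum_i\tau_i$.

**Lemma 4.** *The orthogonal projection of the first-order perturbation onto $T\mathcal Z$ gives*

$$
\Big(\sum_iJ_i^TJ_i-\frac1nJ^TJ\Big)\dot\xi=\sum_iJ_i^T\tau_i-\frac1nJ^T\tau . \tag{4}
$$

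*If (4) has a compact attracting invariant manifold, then so does the shape flow of (1) for all small $\delta>0$. As $\delta\to0$, this manifold and its vector field divided by $\delta$ converge in $C^r$ to those of (4).*

The proof is in Appendix B. We use two perturbations, and either can be reversed by changing the sign of $\delta$.

*Motor.* On an edge $\{a,a'\}$ inside a joint, replace $\tilde R_{aa'}=I$ by $\exp(-\delta e_3^\wedge)$ and keep $\tilde R_{a'a}=I$. On $\mathcal Z$ this gives $\omega_{aa'}=\delta e_3$. Hence $\tau_a=R_ae_3$, and all other $\tau_i$ vanish. If the joint has position $[p]$, then (2) gives

$$
\Big(\sum_iJ_i^T\tau_i\Big)\cdot\dot\xi=\frac{2\langle\mathbf k,\bar p\,\dot p\rangle}{|p|^2}. \tag{5}
$$

*Tilt.* Consider a bar labeled $\mathbf j$ from the anchor to a joint $q$. On its first path only, replace $\mathbf j$ by $\mathbf j\cos\delta+\mathbf k\sin\delta$. Change the reverse measurement too, so that pairwise consistency is preserved. The relaxed cost of this path becomes

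$$
\frac1{2\ell}\big(\pi-2\arcsin(\langle\mathbf k,q\rangle\sin\delta)\big)^2 .
$$

Its interior nodes are stationary, so $\partial_\delta V=-\frac{2\pi}\ell\langle\mathbf k,q\rangle$ on $\mathcal Z$ at $\delta=0$. The perturbed cost remains invariant under common rotations. Therefore

$$
\tau=0,\qquad \sum_iJ_i^T\tau_i=\frac{2\pi}\ell\nabla_\xi\langle\mathbf k,q\rangle . \tag{6}
$$

### B. Dynamics with One Inconsistent Edge

**Theorem 1** (Universality). *For every $(\mathcal M,Y,\rho)$ as in Definition 2 and every $\varepsilon>0$, there are a pairwise consistent pose graph of maximum degree three, a directed edge $(a,a')$ with $\tilde R_{aa'}=I$, and $\delta_0>0$ with the following property. For each $0<\delta<\delta_0$, replacing this one measurement by $\exp(-\delta e_3^\wedge)$ makes the graph emulate $(Y,\rho)$ within $\varepsilon$.*

*The same conclusion can be obtained with two inconsistent edges and minimally consistent measurements.*

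*Proof.* **Step 1: a gradient plus one scalar term.** Let $d=2\dim\mathcal M+1$. Takens' theorem [19, Thm. 3] states that, for a generic smooth vector field $Y$ and function $\varphi$, the map

$$
(\varphi,Y\varphi,\dots,Y^{d-1}\varphi):\mathcal M\to\mathbb R^d
$$

is an embedding. After an arbitrarily small change of $Y$, we may assume this holds. Define

$$
\xi_0=0,\qquad \xi_1=\varphi,\qquad \xi_{a+1}=Y\xi_a-\xi_{a-1}.
$$

The functions $\xi_1,\dots,\xi_d$ differ from the Takens coordinates by an invertible triangular matrix. We use them to identify $\mathcal M$ with a submanifold of $\mathbb R^d$.

Extend $\xi_{d+1}$ to a smooth function $F$ near $\mathcal M$, and let $\Delta(\xi)$ be the Euclidean distance to $\mathcal M$. Set

$$
z=\sum_{a<d}\xi_a\xi_{a+1}-\frac\Lambda2\Delta^2,\qquad \hat Y=\nabla z+Fe_d . \tag{7}
$$

The recursion shows that $\hat Y=Y$ on $\mathcal M$. The last term of $z$ adds normal contraction at rate $\Lambda$ and leaves the flow on $\mathcal M$ unchanged. Thus $\mathcal M$ is attracting for large $\Lambda$.

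Fix such a $\Lambda$ and a small compact neighborhood $K$ of $\mathcal M$. It suffices to make (4), up to a positive constant, approximate $\hat Y$ in $C^r(K)$. By polynomial approximation, we may take $z$ and $F$ to be polynomials.

**Step 2: the motor.** Choose $\ell>2\pi/\varepsilon$ and a small $\eta>0$. By Lemma 2, there is a linkage without constraints that has a joint $[p]$ with

$$
p=1+\eta\xi_d\,\mathbf i+\frac{\eta F}2\,\mathbf j+\eta^2\Big(z+\frac{\xi_dF}2\Big)\mathbf k .
$$

Place the motor on this joint. Quaternion multiplication gives

$$
\begin{aligned}
\langle\mathbf k,\bar p\,\dot p\rangle
&=\eta^2\Big(\dot z+\frac{\dot\xi_dF+\xi_d\dot F}2-\frac{\xi_d\dot F-F\dot\xi_d}2\Big)\\
&=\eta^2(\dot z+F\dot\xi_d).
\end{aligned}
$$

By (5) and (7),

$$
\sum_iJ_i^T\tau_i=2\eta^2|p|^{-2}\,\hat Y . \tag{8}
$$

Next, lift $\rho$ as $[1+f\mathbf i+g\mathbf j+h\mathbf k]$, which is possible because it avoids half-turns. Approximate $f,g,h$ by polynomials and add the corresponding joint. It supplies the node $b$.

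**Step 3: the left side of (4).** Add the joints $[1+\eta\xi_a\mathbf k]$ for $1\le a\le d$, and lengthen each of their paths by $m$ nodes. Their rotation angles are $2\arctan(\eta\xi_a)$, so

$$
\sum_iJ_i^TJ_i=4m\eta^2\operatorname{diag}\big((1+\eta^2\xi_a^2)^{-2}\big)+G_0(\xi), \tag{9}
$$

where $G_0$ does not depend on $m$.

Lengthening the anchor increases $n$ and changes nothing else in (4). Choose first $\eta$ small, then $m$ large, and then the anchor long. Equations (8) and (9) show that $2m$ times the vector field (4) is as close to $\hat Y$ in $C^r(K)$ as we wish.

Persistence and Lemma 4 now give conditions 1, 2, and 4 of Definition 2, with $c=\delta/(2m)$. The residuals are at most $\pi/\ell+o(1)$ as $\delta\to0$, which gives condition 3.

Finally, a reversed motor on the anchor makes the measurements minimally consistent, because the two nonzero edge contributions to Definition 1 cancel. It changes (4) only through $\tau$, whose effect vanishes as the anchor is lengthened. ∎

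### C. Dynamics with Pairwise Consistent Measurements

Under pairwise consistency and with residuals below $\pi$, the flow on any invariant submanifold of $\mathcal S$ is the negative gradient flow of the restriction of $V$. Up to approximation, there is no further restriction.

**Theorem 2** (Gradient universality). *Let $Y=-\operatorname{grad}W$ for a smooth function $W$ on a compact Riemannian manifold $\mathcal M$ without boundary. For every $\rho$ as in Definition 2 and every $\varepsilon>0$, some pairwise consistent pose graph of maximum degree three emulates $(Y,\rho)$ within $\varepsilon$.*

*Proof.* By Nash's theorem [20], $\mathcal M$ embeds smoothly and isometrically in some $\mathbb R^d$. Extend $W$ to be constant along short normal segments, and put $z=-W-\frac\Lambda2\Delta^2$. Then $\nabla z=Y$ on $\mathcal M$, and $\mathcal M$ is attracting for large $\Lambda$.

Approximate $z$ by a polynomial and repeat the preceding proof, with a tilt at the joint $[1+\eta^2z\mathbf k]$ in place of the motor. By (6), the right side of (4) is

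$$
\frac{2\pi\eta^2}\ell(1+\eta^4z^2)^{-3/2}\nabla z .
$$

The rest of the proof is unchanged. ∎

### D. Complexity of Convergence

**Theorem 3** (Hardness). *Fix $\varepsilon>0$. Consider pose graphs of maximum degree three, with rational measurement matrices and initial estimates, whose residuals remain below $\varepsilon$ for all time. The following problems are PSPACE-hard under polynomial-time reductions.*

*(a) Given minimally consistent measurements with two inconsistent edges, decide whether the relative rotation estimates converge.*

*(b) Given pairwise consistent measurements and a node $b$, decide whether the limiting angle of $R_0^TR_b$ is below $1/2$ or above $3/2$, given that one of these holds.*

*Proof.* We reduce from the following orbit problem. A circuit of $L$ NOT, controlled-NOT, and Toffoli gates defines a permutation $\Pi$ of $N$-bit strings. Given strings $x$ and $y$, decide whether $\Pi^t(x)=y$ for some $t\ge1$. This problem is PSPACE-complete by reversible simulation of space-bounded computation [21], [22]; see also [23]. Below, "poly" denotes a fixed polynomial in $N+L$, and constants may depend on $\varepsilon$.

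**Step 1: a curve that runs the circuit.** Encode the bit values $0$ and $1$ by $+1$ and $-1$. Introduce $w\in\mathbb C^N$ and a phase $u$ of period $2\pi$. Divide $[0,\pi]$ into $L$ windows. Let $\phi_j$ be a rescaled copy of a fixed smooth step that rises from $0$ to $1$ inside window $j$. Define

$$
\zeta_j(u)=e^{2\pi\mathrm i\phi_j(u)}-1,\qquad 
\beta_j(w)=\prod_{c\text{ controls gate }j}\frac{1-w_c}2,
$$

with $\zeta_j$ extended periodically. Consider the equations

$$
E_a(u,w)=w_a^2-1-\sum_{j\text{ targets bit }a}\beta_j(w)\zeta_j(u)=0 . \tag{10}
$$

In window $j$, all variables except the target remain at $\pm1$. If the controls are on, the square of the target circles the origin once, so the target changes sign. Otherwise it stays fixed. Hence the continuous solution with $w(0)=x$ equals $\Pi^t(x)$ on $[(2t-1)\pi,2t\pi]$.

Along this solution, $\partial_wE$ has diagonal entries of modulus two. It has at most two other nonzero entries, both in one row and of modulus at most one. Thus $\|(\partial_wE)^{-1}\|_\infty\le1$.

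Fix a smooth periodic function $\kappa$ supported in $(\pi,2\pi)$ whose derivative first reaches $1$ at a point $u_*$ with $\kappa''(u_*)>0$. Set

$$
P(u,w)=\kappa(u)\operatorname{Re}\prod_a\frac{1+y_aw_a}2,\qquad \chi(u)=P(u,w(u)).
$$

Then $\chi=\kappa$ during turns whose output is $y$, and $\chi=0$ during all other turns.

Now replace $\zeta_j$ and $\kappa$ by trigonometric polynomials with rational coefficients and $C^2$ error $1/\mathrm{poly}$. Polynomial degree suffices, since their fifth derivatives are $O(L^5)$. The derivatives of $E$ and $P$ of any fixed order are polynomially bounded where $|w_a|\le1+1/N$. The implicit function theorem therefore gives a nearby periodic solution with $\|(\partial_wE)^{-1}\|_\infty\le2$. It also lets us keep the $C^2$ change in $\chi$ below any fixed constant. We retain the same notation.

**Step 2: the linkage.** Let $D=2^{N+N_0}$, where $N_0$ is a large constant. The inputs are $\xi_1,\xi_2$ and the real and imaginary parts of $w$. Impose $\xi_1^2+\xi_2^2=1$ and write $\xi_1+\mathrm i\xi_2=e^{\mathrm is}$. Repeated squaring computes $e^{\mathrm iu}$ with $u=Ds$. Impose (10) as further constraints, and take $\ell>2\pi/\varepsilon$.

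Add a *brake* joint $[1+(P/D)\mathbf k]$ and a *crank* joint $\cos s+\mathbf k\sin s$. To construct the crank, first form

$$
q=-\xi_2\mathbf i+\xi_1\mathbf j,
$$

which is orthogonal to the independent vectors $1$, $1+\xi_1\mathbf i+\xi_2\mathbf j$, and $\mathbf k$. The crank is then orthogonal to $\mathbf i$, $\mathbf j$, and $q\mathbf i$. Let $b$ be one of its nodes.

By Lemmas 2 and 3, the graph has polynomial size, and the solution curve gives a valley parametrized by $s$, up to a common rotation.

For (a), put opposite motors on the crank and the brake. The measurements are minimally consistent. Both joints rotate about $e_3$, so $\tau=0$. For (b), use opposite tilts instead. Equation (4) becomes $G(s)\dot s=h(s)$, where (5) and (6) give, respectively,

$$
h=2\Big(1-\frac{\chi'(u)}{1+\chi(u)^2/D^2}\Big),\qquad
h=\frac{2\pi}\ell\Big(\cos s-\frac{\chi'(u)}{(1+\chi(u)^2/D^2)^{3/2}}\Big). \tag{11}
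$$

**Step 3: the exact flow.** Appendix C provides a bound $B=2^{\mathrm{poly}}\ge D$ and shape coordinates $(s,v)$, with $v=0$ on the valley, in which

$$
\dot s=\delta\,h/G+\mathcal R_1,\qquad \dot v=-H(s)v+\mathcal R_2 . \tag{12}
$$

Here $1\le G\le B$, $H\succeq I/B$, and $|G'|,\|H'\|\le B$. For $\mu=|v|+\delta\le1/B$,

$$
\begin{gathered}
|\mathcal R_1|,\ |\partial_s\mathcal R_1|\le B\mu^2,\qquad 
|\mathcal R_2|\le B(|v|^2+\delta),\\
\|\partial_v\mathcal R_1\|,\ \|\partial_{(s,v)}\mathcal R_2\|\le B\mu .
\end{gathered}\tag{13}
$$

Take $B$ large, and choose $\delta\in[B^{-10},2B^{-10}]$ with $\tan(\delta/2)$ rational and of polynomial bit length. All measurements are then rational. Start at a rational configuration within $\delta$ of the valley point $s=0$. It can be computed in polynomial time by applying Newton's method to (10) and evaluating the joints.

By (12) and (13), the tube $|v|\le3B^2\delta$ is positively invariant, so the residuals stay below $\varepsilon$. In this tube $|\mathcal R_1|\le16B^5\delta^2$. Consequently, wherever $|h|\ge B^{-2}$, the velocity $\dot s$ has the sign of $h$ and magnitude at least $\delta B^{-3}/2$.

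**Step 4: part (a).** If the orbit avoids $y$, then $h\ge1$ everywhere. The crank turns forever relative to the anchor.

Otherwise, $h$ first vanishes near $u_*$ in the first turn with output $y$. Near this zero, $h'\le-c_0$ for a constant $c_0>0$. Before that neighborhood, $h$ is bounded below by a positive constant. The trajectory therefore enters the interval $\mathcal I$ around this zero on which $|h|\le B^{-2}$, and it remains there.

On $\mathcal I$ we have $(h/G)'\le-c_0/(2B)$. Consider the symmetric part of the Jacobian of (12) on the convex set $\mathcal I\times\{|v|\le3B^2\delta\}$. Its diagonal blocks are at most $-c_0\delta/(4B)$ and $-I/(2B)$. Its off-diagonal block is $O(B^3\delta)$. Since $B^6\delta^2\ll\delta B^{-2}$, it is negative definite. The flow contracts this invariant set, so the relative rotations converge.

**Step 5: part (b).** The trajectory is an analytic gradient trajectory in a compact set, so it converges by Łojasiewicz's theorem [24].

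If the orbit contains $y$, it does so within $2^N$ turns. By (11), $h$ is then below a negative constant at some $0<s<0.1$. The trajectory cannot pass this point, and the limiting crank angle is below $1/2$.

If the orbit avoids $y$, we may assume $|\chi'|\le0.1$ everywhere. Then $\dot s>0$ for $s\in[-0.1,1]$, and $\dot s<0$ at $s=2$. The limit has $s\in[1,2]$. The crank has turned through $2s$, so its distance from the identity exceeds $3/2$. ∎

## VI. Consequences and Comparisons

**Corollary 1** (Robust chaos). *For every $\varepsilon>0$, there is a pose graph of maximum degree three, with one inconsistent edge and all measurement errors below $\varepsilon$, whose shape flow has an attracting invariant manifold carrying an Anosov flow. The relative estimates fail to converge from every initial condition in a neighborhood of the ground truth. These properties survive all sufficiently small changes of the measurements. A minimally consistent example exists with two inconsistent edges.*

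*Proof.* Apply Theorem 1 to the suspension of a hyperbolic automorphism of the two-dimensional torus. Anosov flows have no equilibria and form a $C^1$-open set [25]. Declare a point of the invariant manifold to be the ground truth. Its residuals are then the measurement errors. Robustness follows from persistence. ∎

The phenomenon is not confined to the geodesic cost.

**Corollary 2** (Other coupling laws). *Theorem 1 remains true if $\omega_{ij}$ in (1) is replaced by $\gamma(\|\omega_{ij}\|^2)\omega_{ij}$, where $\gamma$ is smooth near zero and $\gamma(0)=1$. This includes chordal consensus, for which $\gamma(\theta^2)=\sin\theta/\theta$.*

*Proof.* The edge cost is now $\psi(\theta)$, where $\psi'(\theta)=\theta\gamma(\theta^2)$. In the proof of Lemma 1, the longitudinal and transverse second variations are multiplied by $\psi''(\theta)$ and $\psi'(\theta)/\theta$ at $\theta=\pi/\ell$. Both factors are positive for large $\ell$.

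The relaxed bar costs $\ell\psi((\pi-t)/\ell)+\ell\psi((\pi+t)/\ell)$, where $t=2\arcsin\langle q_iU,q_j\rangle$. This has a nondegenerate minimum at $t=0$. The valley and the first-order effect of the motor are therefore unchanged. ∎

In contrast, suppose that all measurements and initial estimates in (1) are rotations about one axis, and that the residuals stay below $\pi$. The angles then satisfy $\dot\theta=-\mathbf L\theta+\mathbf b$, where $\mathbf L$ is the graph Laplacian and $\mathbf b$ is constant. Their differences converge, whatever the inconsistency. Our construction uses three-dimensional rotations twice: a twisted cycle can swivel freely, and the relation $\mathbf{ij}=-\mathbf{ji}$ produces the nongradient term in (8).

## VII. Conclusion

We have shown that GeoD can approximate every gradient flow on a compact manifold under pairwise consistency, and every smooth flow on such a manifold once one measurement violates it. Small residuals and minimal consistency do not restore convergence. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time test on the measurements and initial estimates characterizes convergence of the relative rotations.

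These results do not describe typical data. Theorems 1 and 2 give no bound on graph size, and the emulated motion has speed proportional to $\delta$. Our valleys consist of local minima, so we also do not settle the question in [1] of when GeoD reaches the global minimum.

## Appendix

### A. Proofs of Results from Section IV

*Proof of Lemma 1.* Put $x=\langle q_iU,q_j\rangle$. The two geodesics have lengths $d_\pm=\pi\mp2\arcsin x$. Evenly spaced nodes are stationary and have total cost $(d_+^2+d_-^2)/(2\ell)$, which is (3).

Our sphere has curvature $1/4$. For two points at distance $2\alpha$, the second variation of half their squared distance, in a parallel frame, is

$$
(v'_\parallel-v_\parallel)^2+\frac\alpha{\sin\alpha}\Big(\cos\alpha\,(|v_\perp|^2+|v'_\perp|^2)-2v_\perp\cdot v'_\perp\Big).
$$

At $x=0$ we have $\alpha=\pi/(2\ell)$. Sum this expression along a path with fixed ends. The adjacency matrix of its interior has largest eigenvalue $2\cos(\pi/\ell)$. Every eigenvalue of the Hessian is therefore at least

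$$
2\cos\alpha-2\cos2\alpha=4\sin\tfrac{3\alpha}2\sin\tfrac\alpha2\ge3/\ell^2 .
$$

Positivity persists for small $x$. ∎

*Proof of Lemma 2.* Represent a point $X\in\mathbb R^3$ by the quaternion $1+X$, a direction by a pure quaternion, and the plane $\nu\cdot X=t$ by $-t+\nu$. Incidence is then orthogonality. A computed joint can thus be the plane through three independent points or directions, or the intersection of three planes with independent normals. Bars from the anchor supply any fixed point, direction, or plane.

Given a point $X$, construct the plane through it with normal $(1,1,1)$, and intersect that plane with a coordinate axis. This places $X_1+X_2+X_3$ on that axis. In particular, it moves a number between axes.

Given three numbers on the three axes, construct the planes through them perpendicular to those axes. They meet at $(f,g,h)$. These two operations also give addition.

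For multiplication, take the plane through the origin, the point $(f,1,0)$, and the direction $e_3$. Its equation is $X_1=fX_2$. It meets $X_2=g$ and $X_3=0$ at $(fg,g,0)$. The plane $X_1=fg$ through this point transfers the product to the first axis.

Constants are intersections of fixed planes. Every numerical output can be placed on the third axis, using the planes labeled $\mathbf i$ and $\mathbf j$. In each step, the three unnormalized vectors can be chosen to have a $3\times3$ minor equal to $\pm1$. They are therefore independent for all inputs. Finally, a nonzero rational quaternion defines a rational rotation matrix. ∎

*Proof of Lemma 3.* Eliminate the interior nodes of the bars using Lemma 1. Up to a constant, the remaining cost is a sum of squared distances along identity edges and terms $(4/\ell)\arcsin^2\langle q_iU,q_j\rangle$. All these terms vanish on $\mathcal Z$. Its points are therefore local minima, and the Hessian kernel consists of the variations that satisfy all the linearized conditions.

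Remove a common rotation to fix the anchor. The identity edges force the nodes of each joint to move together. An input joint has one free direction. The motion of a computed joint is determined by earlier joints, because its three constraint vectors span its tangent space. The constraint bars impose the linearized polynomial equations. These conditions describe exactly $T\mathcal Z$. ∎

### B. Proof of Lemma 4

A tangent vector to $\mathcal Z$ gives node $i$ the angular velocity $\Omega+J_i\dot\xi$. The orthogonal projection minimizes

$$
\sum_i|\Omega+J_i\dot\xi-\tau_i|^2 .
$$

Eliminating $\Omega=(\tau-J\dot\xi)/n$ gives (4). Its matrix is positive definite because $J_0=0$ and the input joints determine $\xi$.

We use Fenichel's theorem [26, Thm. 9.1] in the following form. Let $X_\delta$ be a smooth family of vector fields, and suppose $X_0$ vanishes on a submanifold. Assume that its linearization has only eigenvalues with negative real part transverse to that submanifold. Then, over any compact part and for small $\delta$, there is a locally invariant graph that converges to the submanifold in $C^r$ and has a normal contraction rate bounded away from zero. On this graph, $X_\delta/\delta$ converges in $C^r$ to the tangential projection of $\partial_\delta X_\delta|_{\delta=0}$ along the range of $DX_0$.

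Lemma 3 verifies the hypotheses in shape space. Since the Hessian of $V$ is symmetric, the projection is the one just computed. Persistence inside the graph produces the required invariant manifold. Its tangential rates are $O(\delta)$, while contraction toward the graph has a rate independent of $\delta$. It is therefore attracting in the whole shape space. ∎

### C. Proof of Estimates (12) and (13)

On the valley of Section V-D, all computed numbers are polynomially bounded. Each arithmetic joint has a minor equal to $\pm1$ before normalization. The two joints used for the crank are uniformly nondegenerate because $\xi_1^2+\xi_2^2=1$. Each joint is thus a function of its predecessors with polynomially bounded derivatives of any fixed order. There are polynomially many joints, so the chain rule bounds each fixed-order derivative of the valley by $2^{\mathrm{poly}}$.

Next, consider a variation on which the Hessian quadratic form is at most $\lambda^2$. By Lemma 1, it satisfies every linearized bar and identity-edge condition up to $O(\lambda)$. Its interior bar nodes differ from their relaxed variations by $O(\lambda)$ as well.

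Subtract a tangent vector of $\mathcal Z$ so that the anchor and the angle of $(\xi_1,\xi_2)$ are fixed. Proceeding through the joints in order, each variation is within $2^{\mathrm{poly}}\lambda$ of the value dictated by the inputs. The circle constraint and $\|(\partial_wE)^{-1}\|_\infty\le2$ then bound the input variations by $2^{\mathrm{poly}}\lambda$. Hence the normal Hessian is at least $2^{-\mathrm{poly}}I$.

Choose a parallel orthonormal frame of $(T\mathcal Z)^\perp$ along the curve, and let $v$ be the corresponding exponential coordinates. In a tube of radius $2^{-\mathrm{poly}}$, these local coordinates and their inverses have fixed-order derivatives bounded by $2^{\mathrm{poly}}$. The shape metric and the unperturbed cost have the expansions

$$
\operatorname{diag}(G(s),I)+O(|v|),\qquad \text{const}+\tfrac12v^TH(s)v+O(|v|^3).
$$

Here $G=\sum_i|J_i-J/n|^2\ge2$, since the anchor has $J_i=0$ and the crank has $J_i=2e_3$.

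The unperturbed flow therefore satisfies $\dot s=O(|v|^2)$ and $\dot v=-Hv+O(|v|^2)$. At $v=0$, the first-order perturbation of $\dot s$ is $\delta h/G$ by (4). Taylor's theorem in $(v,\delta)$, applied to the vector field and its first derivatives, gives (12) and (13) with $B=2^{\mathrm{poly}}$. ∎
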